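# The exact learning curve of coefficient-based regularized ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Pan and Li introduced least square ranking with a coefficient penalty and bounded its generalization error by covering numbers. We replace upper bounds by two-sided formulas. For every bounded kernel, symmetric or not, and every distribution with bounded outputs, we determine the expected excess risk and the expected generalization gap up to explicit remainders, as soon as the regularization parameter exceeds a constant multiple of $1/m$. No capacity, smoothness or source condition is needed. Under a trace condition of the kind used for the best known regression rates, the formulas extend to parameters almost as small as $m^{-2}$. The remainder for the excess risk has optimal order. The formulas also expose an effect of the sample dependent hypothesis space: for a continuous symmetric kernel, the training error can exceed the test error on average.

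**Keywords:** Ranking; Coefficient regularization; Indefinite kernel; Learning curve; Generalization gap

## 1. Introduction

A ranking algorithm learns a score function whose differences predict the differences between outputs. For regularization in a reproducing kernel Hilbert space, this task has been analyzed through stability [1] and integral operators [2,3]. Chen, Pan and Li [4] proposed coefficient-based least square regularized ranking (CLSRRank), which needs neither symmetry nor positive definiteness of the kernel. They proved a representer theorem and a generalization bound in terms of covering numbers.

The same penalty has been studied further in regression. After the work of Sun and Wu [5], minimax rates were obtained by Guo and Shi [6] and extended by Mao, Shi and Guo [7]. These rates require a trace class kernel whose singular functions satisfy a uniform summability condition. Two questions remain.

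- **The actual error.** The results above are upper bounds. Even a minimax rate does not determine the error for a given kernel, distribution and regularization parameter.
- **The effect of sample dependence.** Exact learning curves are known for spectral algorithms with regular Mercer kernels [8], and for ridge and random feature regression under concentration assumptions on the features [9–11]. Expansions of the generalization gap of ridge regression appear in [12]. In these works the hypothesis space is independent of the sample. In CLSRRank the same points serve as data and as kernel centers.

This paper addresses both questions. Its contributions are the following.

- The expected excess risk equals $2(B+(V+H)/m)$, for explicit quantities $B,V,H$, up to a remainder of optimal order (Theorem 1 and Example 1). The kernel is only assumed bounded.
- The expected generalization gap equals $4\Theta/m$ up to an explicit remainder (Theorem 2). The quantity $\Theta$ contains a diagonal term that can make it negative (Example 3). A negative expected gap is impossible when the hypothesis space and penalty are independent of the sample.
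- For Hölder kernels both formulas extend below $\lambda=1/m$ (Theorem 3). The rate exponents of [6,7] follow for ranking, together with the leading constants (Corollary 1).

The proofs write the algorithm as a discretized integral equation with a skew-symmetric $2\times2$ kernel. Several tools are borrowed. Block linearization is standard in random matrix theory [13]. Exchangeability replaces matrix concentration as in [14], and the two-point orthogonality argument comes from stability theory [15,16]. The interpolation in Theorem 3 is modeled on [9].

Section 2 describes the algorithm and its resolvent kernel. Section 3 contains the error analysis, Section 4 gives three examples, and Section 5 concludes.

## 2. Coefficient-based ranking and its resolvent kernel

Let $\rho$ be a probability distribution on $\mathcal Z=\mathcal X\times[0,M]$, with conditional mean $f_\rho(x)$ and conditional variance $\sigma^2(x)$. Let $z_i=(x_i,y_i)$, $1\le i\le m$, be independent draws from $\rho$, with empirical measure $\rho_m$. Functions on $\mathcal X$ are also regarded as functions on $\mathcal Z$. We write $\|\cdot\|$ for the $L^2(\rho)$ norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $Pf=f-\int f\,d\rho$. The symbol $\lesssim$ hides an absolute constant, except in asymptotic statements about a fixed kernel and distribution.

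The expected and empirical ranking risks are
$$
\mathcal E(f)=\iint\big(y-y'-f(x)+f(x')\big)^2d\rho\,d\rho,\qquad
\mathcal E_{\mathbf z}(f)=\frac1{m(m-1)}\sum_{i\ne j}\big(y_i-y_j-f(x_i)+f(x_j)\big)^2 .
$$
Since $\mathcal E(f)=2\operatorname{Var}(y-f(x))$, we have
$$
\mathcal E(f)-\mathcal E(f_\rho)=2\|P(f-f_\rho)\|^2. \tag{1}
$$

Let $K:\mathcal X\times\mathcal X\to[-\kappa,\kappa]$ be measurable and let $\lambda>0$. CLSRRank [4] returns $f_{\mathbf z}=\sum_i\alpha_iK(\cdot,x_i)$, where $\alpha$ minimizes
$$
\frac{m-1}{m}\,\mathcal E_{\mathbf z}\Big(\sum_i\alpha_iK(\cdot,x_i)\Big)+\lambda m\sum_i\alpha_i^2. \tag{2}
$$

Put $h=1/m$ and $\eta=\sqrt{\lambda/2}$. Define the centered kernel
$$A(x,t)=K(x,t)-\int K(x',t)\,d\rho(z').$$
Denote its integral operator on $L^2(\rho_{\mathcal X})$ also by $A$, its singular values by $s_j$, and let $T=AA^*$. Set
$$
\begin{aligned}
\beta&=A^*(T+\eta^2)^{-1}Pf_\rho, & r&=Pf_\rho-A\beta=\eta^2(T+\eta^2)^{-1}Pf_\rho,\\
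k_t&=A(A^*A+\eta^2)^{-1}A(t,\cdot), & p_t&=A^*(T+\eta^2)^{-1}A(\cdot,t),\\
q_t&=A(\cdot,t)-Ap_t=\eta^2(T+\eta^2)^{-1}A(\cdot,t).
\end{aligned}
$$
Images under $A$ and $A^*$ are defined at every point by their integrals, so all these functions are defined everywhere. The leverage functions $n_1(t)=k_t(t)$ and $n_2(t)=p_t(t)$ lie in $[0,8\kappa^2/\lambda]$. Both have integral
$$N=\operatorname{tr}\,T(T+\eta^2)^{-1}.$$

Now introduce the matrix kernel
$$
J(x,t)=\frac1\eta\begin{pmatrix}0&K(x,t)\\-K(t,x)&0\end{pmatrix}=-J(t,x)^T .
$$
For a finite $\mathbb R^2$-valued measure $s$ on $\mathcal Z$, write $Js=\int J(\cdot,x)\,s(dz)$. Call a pair $(s,w)$ *admissible* if the first component of $s$ has total mass zero and $w=Js+(b,0)^T$ for some $b\in\mathbb R$. Admissible pairs form a linear space.

**Lemma 1.** *Let $\nu$ be a positive measure on $\mathcal Z$ with mass in $[1/2,1]$. For every finite $\mathbb R^2$-valued measure $\mu$, exactly one bounded $w$ makes $(\mu-w\nu,w)$ admissible. It has the form $w=\int G_\nu(\cdot,x)\,\mu(dz)$, where the matrix kernel $G_\nu$ has the following properties.*

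1. *$\sup|G_\nu|\lesssim1+\kappa^2/\lambda$.*
2. *$\int|G_\nu(\cdot,t)|^2d\nu=\operatorname{tr}G_\nu(t,t)$, and the integral operator of $G_\nu$ is a contraction on $L^2(\nu;\mathbb R^2)$.*
3. *$G_\nu(t,x)=S\,G_\nu(x,t)^TS$, where $S=\operatorname{diag}(1,-1)$.*

**Proof.** Let $J_\nu$ be the integral operator of $J$ on $L^2(\nu;\mathbb R^2)$, and let $\Pi$ project onto the orthogonal complement of $(1,0)^T$. Put $w_0=(\mu_1(\mathcal Z)/\nu(\mathcal Z),0)^T$. Up to $\nu$-null sets, admissibility means that $w=w_0+v$ with $v=\Pi v$ and
$$(I+\Pi J_\nu\Pi)v=\Pi(J\mu-J_\nu w_0).$$
Since $\Pi J_\nu\Pi$ is skew-adjoint, this equation has a unique solution. The relation $w=Js+(b,0)^T$, with $s=\mu-w\nu$, then defines $w$ everywhere. The construction is bounded and linear in $(J\mu,\mu_1(\mathcal Z))$, so it is given by a kernel.

Skew-symmetry gives $\int\langle w,ds\rangle=0$, that is,
$$
\|w\|_{L^2(\nu)}^2=\int\langle w,d\mu\rangle. \tag{3}
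$$
Taking $\mu$ to be a point mass, or $\mu=g\nu$, proves property 2.

Next, $\|Js\|_\infty\le(\kappa/\eta)\|s\|_{TV}$ and $|b|\le\inf|w|+\|Js\|_\infty$. Hence
$$\|w\|_\infty\lesssim(1+\kappa/\eta)\big(\|\mu\|_{TV}+\|w\|_{L^2(\nu)}\big).$$
By (3), $\|w\|^2_{L^2(\nu)}\le\|w\|_\infty\|\mu\|_{TV}$, and property 1 follows.

Finally, $SJ(x,t)=(SJ(t,x))^T$. So two solutions satisfy $\int\langle Sw,ds'\rangle=\int\langle Sw',ds\rangle$, and therefore $\int\langle Sw,d\mu'\rangle=\int\langle Sw',d\mu\rangle$. Point masses give property 3. ∎

Write $G=G_\rho$. For $w=G(\cdot,t)v$, admissibility reads
$$\int w_1d\rho=v_1,\qquad \eta Pw_1=v_2A(\cdot,t)-Aw_2,\qquad \eta w_2=A^*Pw_1-v_1A(t,\cdot).$$
Solving these equations gives
$$
G(x,t)=\begin{pmatrix}1+k_t(x)&q_t(x)/\eta\\-q_x(t)/\eta&p_t(x)\end{pmatrix}. \tag{4}
$$

For a bounded $g:\mathcal Z\to\mathbb R^2$, define
$$g_\nu=g-\int G_\nu(\cdot,x)g(z)\,d(\nu-\rho)(z).$$
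Equivalently, $g_\nu$ is the unique bounded function for which $(g_\nu\nu-g\rho,\ g-g_\nu)$ is admissible. Note that $g_\rho=g$. Subtracting two such pairs gives the resolvent identity
$$
g_{\nu'}=g_\nu-\int G_\nu(\cdot,x)\,g_{\nu'}(z)\,d(\nu'-\nu)(z). \tag{5}
$$
The same characterization shows that $g=G(\cdot,t)v$ has $g_\nu=G_\nu(\cdot,t)v$. Thus (5) also applies to the kernels themselves.

**Lemma 2.** *Let $u(z)=(y-f_\rho(x)+r(x),\ \eta\beta(x))^T$ and $\hat u=u_{\rho_m}$. Then $\hat u_1=y-f_{\mathbf z}(x)-b$, where $b$ is the constant that makes $\int\hat u_1d\rho_m=0$.*

**Proof.** Let $Y(z)=(y,0)^T$. The identities $\int r\,d\rho=0$, $r=Pf_\rho-A\beta$ and $A^*r=\eta^2\beta$ say that $(u\rho,Y-u)$ is admissible.

Put $v_1=y-f_{\mathbf z}-b$ and $v_2=(h/\eta)\sum_iK(x_i,\cdot)v_1(z_i)$. The objective (2) equals $2h\sum_iv_1(z_i)^2+2\eta^2m|\alpha|^2$, and its normal equations are $\alpha_j=hv_2(x_j)/\eta$. Hence $(v\rho_m,Y-v)$ is admissible. Subtracting the two pairs gives $v=u_{\rho_m}$. ∎

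## 3. Generalization error analysis

### 3.1. Main results

Put $\psi_x=r(x)k_x+\beta(x)q_x$ and $\bar\psi=\int\psi_x\,d\rho$. The leading quantities are
$$
B=\|r\|^2,\qquad V=\int\sigma^2(x)\|k_x\|^2d\rho,\qquad H=\int\|\psi_x-\bar\psi\|^2d\rho,
$$
$$
\Theta=\int\Big[\big(\sigma^2(x)+r(x)^2\big)n_1(x)+r(x)\beta(x)q_x(x)\Big]d\rho .
$$
Here $B$ is the squared bias and $V$ is the effect of the noise. The term $H$ is the effect of sampling the inputs, which act both as design points and as centers.

For a parameter $\Lambda\ge1$ specified in each theorem, the remainders are measured by
$$
W=\int\Big(1+n_1(x)+n_2(x)+\frac{q_x(x)^2}{\lambda\Lambda}\Big)\big(\sigma^2(x)+r(x)^2+\eta^2\beta(x)^2\big)\,d\rho .
$$
We also use the regularization error $R=\|r\|^2+\eta^2\|\beta\|^2=\langle r,Pf_\rho\rangle$. Note that $\|u\|^2=\int\sigma^2d\rho+R\le M^2$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\Lambda=1+\kappa^2/\lambda$ and $m\ge C\Lambda$. For every $K$ and $\rho$,*
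$$
P(f_{\mathbf z}-f_\rho)=-r+\frac1m\sum_{i=1}^m\Big[(y_i-f_\rho(x_i))k_{x_i}+\psi_{x_i}-\bar\psi\Big]+\xi,
\qquad \mathbb E\|\xi\|^2\le\frac{C\Lambda W}{m^2}. \tag{6}
$$
*Consequently,*
$$
\left|\sqrt{\tfrac12\,\mathbb E\big[\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\big]}-\sqrt{B+\frac{V+H}m}\right|\le\frac{\sqrt{C\Lambda W}}{m}. \tag{7}
$$

**Theorem 2.** *Under the same assumptions,*
$$
\left|\mathbb E\big[\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})\big]-\frac{4\Theta}m\right|\le\frac Cm\left(\|u\|\sqrt W+\sqrt{\frac\Lambda m}\,W\right). \tag{8}
$$

We have $\|p_x\|^2\le n_2(x)$, so $|q_x(x)|\le2\kappa(1+\sqrt{n_2(x)})$. Also $\|k_x\|^2\le n_1(x)$ and $\|q_x\|^2\le\eta^2n_2(x)$. Therefore
$$
W\lesssim M^2(1+N)+\Lambda R,\qquad H\lesssim\Lambda R. \tag{9}
$$

For Hölder kernels, the worst-case value of $\Lambda$ can be replaced by the actual leverage.

**Theorem 3.** *Fix $\rho$ and a Hölder continuous kernel $K$ on a compact set $\mathcal X\subset\mathbb R^n$. Let $\lambda=\lambda_m\in[m^{-c},1]$ for some fixed $c>0$, and put*
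$$
\Lambda=\sup_{x,t}\big(1+n_1(x)+n_2(x)+|q_t(x)|/\eta\big).
$$
*If $\Lambda\log^2m=o(m)$, then for large $m$ the bounds (6)–(8) hold with this $\Lambda$ and an additional term that is $O(m^{-j})$ for every $j$.*

The trace condition of [6,7], imposed here on the centered kernel, asks that the singular value expansion hold pointwise with
$$
A(x,t)=\sum_js_j\phi_j(x)\tilde\phi_j(t),\qquad \sup_x\sum_js_j\big(\phi_j(x)^2+\tilde\phi_j(x)^2\big)<\infty. \tag{10}
$$

**Corollary 1.** *Fix $K$ and $\rho$ with $A\neq0$ and $\inf\sigma^2>0$, and let $\lambda=\lambda_m\to0$.*

*(i) If $\inf_m m\lambda^2>0$, then $\mathbb E[\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)]\sim2(B+(V+H)/m)$.*

*(ii) Let $s_j\asymp j^{-a}$ with $a>1/2$, and put $p=1/(2a)$. Assume one of the following:*

- *(a) $m\lambda\to\infty$, with $\Lambda$ as in Theorem 1;*
- *(b) $K$ is Hölder on a compact $\mathcal X\subset\mathbb R^n$, (10) holds, and $m^2\lambda/\log^4m\to\infty$, with $\Lambda$ as in Theorem 3.*

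*Then $V\asymp N\asymp\lambda^{-p}$. If $R=O(B)$ or $\Lambda R=o(N)$, then*
$$
\frac{\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)}{2(B+V/m)}\longrightarrow1\quad\text{in }L^1\text{ and in probability}.
$$
*If $\Lambda R=o(N)$, then also $\mathbb E[\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})]\sim\frac4m\int\sigma^2n_1\,d\rho$.*

**Remark.** Suppose that $Pf_\rho$ lies in the range of $T^s$ with $0<s\le1$. Then $B=O(\lambda^{2s})$ and $R=O(\lambda^{\min(2s,1)})$. Hence $\Lambda R=o(N)$ when $2s+p>1$ in case (a). In case (b), where $\Lambda=O(\lambda^{-1/2})$, it suffices that $2s+p>1/2$.

In both cases $\lambda=m^{-1/(2s+p)}$ is allowed and gives the rate $m^{-2s/(2s+p)}$. This is the exponent of [6,7], where the bounds for indefinite kernels assume the trace condition and, in [7], $s\ge1/4$. Corollary 1 gives the matching lower bound and the constant for each target and each allowed sequence $\lambda_m$. For instance, if $\sigma^2$ is constant and $s_j\sim c_0j^{-a}$, Riemann sums give
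$$
N\sim\frac{\pi p}{\sin\pi p}\Big(\frac{2c_0^2}\lambda\Big)^p,\qquad V\sim(1-p)\sigma^2N .
$$
Our finite-sample statements are in expectation. We do not claim the exponential confidence bounds of [6,7].

### 3.2. The main estimate

Let $\nu^\circ=h\sum_{i\ge3}\delta_{z_i}$ and $\nu^{(i)}=\nu^\circ+h\delta_{z_i}$ for $i=1,2$. Superscripts $\circ$ and $(i)$ mark the functions and kernels attached to these measures, and a hat marks those attached to $\rho_m$.

In this subsection we assume that
$$
\sup|G|\le D,\qquad \sup|G^\circ|\le D\ \text{ almost surely},\qquad \vartheta:=hD\le c_1, \tag{11}
$$
where $c_1$ is a small absolute constant. Define
$$\ell(t)=\|G(\cdot,t)\|^2+|G(t,t)|^2/D,$$
and define $\ell^\circ$ in the same way from $G^\circ$, still with the $L^2(\rho)$ norm. By (4) and Lemma 1, $D\geq 1$ and $1\le\ell\le3D$.

For a deterministic bounded $g$, put
$$
W(g)=\int\ell|g|^2d\rho,\qquad e=g-\hat g,\qquad e^\circ=g-g^\circ,\qquad e^{(i)}=g-g^{(i)}.
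$$
Write $Gf=\int G(\cdot,x)f(z)\,d\rho$ and $\Delta f=\int G(\cdot,x)f(z)\,d(\rho_m-\rho)$. Identity (5) becomes
$$
e=\Delta g-\Delta e. \tag{12}
$$
The first term is an average of independent centered variables. We show that the second is smaller.

Put $\gamma_i=|g^\circ(z_i)|$, $\Gamma_1=|G^\circ(x_1,x_1)|$ and $\Gamma=|G^\circ(x_1,x_2)|=|G^\circ(x_2,x_1)|$. Since $z_1,z_2$ are independent of $\nu^\circ$, we may define
$$
X=\mathbb E\|e^\circ\|^2=\mathbb E|e^\circ(z_1)|^2,\qquad Q=\mathbb E\,\ell^\circ(x_1)\gamma_1^2=\mathbb E\,(\Gamma^2+\Gamma_1^2/D)\gamma_1^2 .
$$
By symmetry, $\mathbb E\,\Gamma^2\gamma_2^2\le Q$ as well.

By (5),
$$
\hat g=g^\circ-h\sum_{i=1}^2G^\circ(\cdot,x_i)\hat g(z_i),\qquad g^{(i)}=g^\circ-hG^\circ(\cdot,x_i)g^{(i)}(z_i). \tag{13}
$$
Evaluate these identities at $z_1$ and $z_2$ and use $\vartheta\le c_1$. This gives the following bounds, and the same bounds with the indices exchanged:
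$$
\begin{gathered}
|\hat g(z_1)|\lesssim\gamma_1+h\Gamma\gamma_2,\qquad |g^{(2)}(z_1)-g^\circ(z_1)|\lesssim h\Gamma\gamma_2,\\
|\hat g(z_1)-g^{(1)}(z_1)|\lesssim h\Gamma(\gamma_1+\gamma_2).
\end{gathered} \tag{14}
$$
From (13) and (14) we obtain
$$
\mathbb E\|\hat g-g^\circ\|^2\lesssim h^2Q,\qquad
\mathbb E|\hat g(z_1)-g^\circ(z_1)|^2\lesssim\vartheta hQ,\qquad
\mathbb E|\hat g(z_1)-g^{(1)}(z_1)|^2\lesssim h^2Q. \tag{15}
$$

**Proposition 1.** *Under (11), for every deterministic bounded $g$ and every $t\in\mathcal X$,*
$$
X+hQ\lesssim hW(g),\qquad \mathbb E\|\Delta e\|^2\lesssim\vartheta hW(g), \tag{16}
$$
$$
\mathbb E\,\ell^\circ(t)\lesssim\ell(t),\qquad |\mathbb E\,G^\circ(t,t)-G(t,t)|\lesssim\vartheta\,\ell(t). \tag{17}
$$

**Proof.** Let $\omega=\sup_t\mathbb E\,\ell^\circ(t)/\ell(t)$, which is finite. We first prove (16) with an extra factor $1+\omega$. We then apply that result to the columns of $G$ to bound $\omega$.

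*Step 1: a bound for $Q$.* Since $g^\circ=g-e^\circ$,
$$
Q\le2\omega W(g)+2DX+2\,\mathbb E\,\Gamma^2|e^\circ(z_1)|^2 .
$$
The second identity in (13), applied to the kernels, gives $\Gamma\le(1+\vartheta)|G^{(2)}(x_2,x_1)|$ and $\sup|G^{(2)}|\le2D$. Together with (14), this yields
$$
\mathbb E\,\Gamma^2|e^\circ(z_1)|^2\lesssim\mathbb E\,|G^{(2)}(x_2,x_1)|^2|e^{(2)}(z_1)|^2+\vartheta^2Q .
$$
Both $G^{(2)}$ and $e^{(2)}$ are symmetric functions of $z_2,\dots,z_m$. Inside the expectation we may therefore replace $|G^{(2)}(x_2,x_1)|^2$ by
$$
\frac1{m-1}\sum_{j\ge2}|G^{(2)}(x_j,x_1)|^2=\frac m{m-1}\operatorname{tr}G^{(2)}(x_1,x_1)\lesssim D,
$$
where the equality is property 2 of Lemma 1. By (14), $\mathbb E|e^{(2)}(z_1)|^2\lesssim X+h^2Q$. Hence
$$
Q\lesssim\omega W(g)+DX+\vartheta^2Q. \tag{18}
$$

*Step 2: a bound for $\Delta e$.* Let $\|f\|_*$ denote either $\|f\|$ or $|f(t)|/\sqrt D$ for a fixed $t$. Both are Hilbert seminorms. By Lemma 1, both satisfy
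$$\|G(\cdot,x)v\|_*^2\lesssim D|v|^2,\qquad \|Gf\|_*\lesssim\|f\|.$$

Let $\mathbb E_i$ integrate out $z_i$, and put $\zeta_i=(1-\mathbb E_i)[G(\cdot,x_i)e(z_i)]$. Let $\tilde e_i(z)$ be the value of $e(z_i)$ when the $i$th sample point is replaced by $z$, and put $d_i=\tilde e_i-e$. Then
$$
\Delta e=h\sum_i\zeta_i+h\sum_iGd_i. \tag{19}
$$
Comparing both $\tilde e_1$ and $e$ with $e^\circ$ and using (15), we get
$$
\mathbb E\|d_1\|^2\lesssim\vartheta hQ. \tag{20}
$$
This controls the second sum in (19). For the diagonal terms of the first sum,
$$\mathbb E\|\zeta_1\|_*^2\lesssim D\,\mathbb E|e(z_1)|^2\lesssim D(X+hQ).$$

For the cross terms, let $\zeta_i'=(1-\mathbb E_i)[G(\cdot,x_i)e^{(i)}(z_i)]$ for $i=1,2$. Then $\zeta_1'$ does not depend on $z_2$, $\zeta_2'$ does not depend on $z_1$, and $\mathbb E_i\zeta_i=\mathbb E_i\zeta_i'=0$. Thus
$$
|\mathbb E\langle\zeta_1,\zeta_2\rangle_*|=|\mathbb E\langle\zeta_1-\zeta_1',\zeta_2-\zeta_2'\rangle_*|\lesssim D\,\mathbb E|\hat g(z_1)-g^{(1)}(z_1)|^2\lesssim\vartheta hQ .
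$$
By exchangeability, these estimates give
$$
\mathbb E\|\Delta e\|_*^2\lesssim\vartheta(X+hQ). \tag{21}
$$

Independence gives $\mathbb E\|\Delta g\|^2\le hW(g)$. So (12), (15) and (21) imply $X\lesssim hW(g)+\vartheta(X+hQ)$. Add $h$ times (18) and take $c_1$ small enough to absorb the terms containing $\vartheta$. The result is
$$
X+hQ\lesssim(1+\omega)\,hW(g). \tag{22}
$$

*Step 3: a bound for $\omega$.* Let $g$ be a column of $G(\cdot,t)$. Then $\|g\|^2\le\ell(t)$ and $W(g)\le3D\ell(t)$, so (22) gives $X+hQ\lesssim(1+\omega)\vartheta\ell(t)$. At the point $t$, independence and (13) give
$$
\mathbb E|\Delta g(t)|^2/D\le\vartheta\ell(t),\qquad \mathbb E|\hat g(t)-g^\circ(t)|^2\lesssim\vartheta^2(\ell(t)+X).
$$
Combining these with (12) and the pointwise case of (21), we obtain
$$
\mathbb E\big[\|e^\circ\|^2+|e^\circ(t)|^2/D\big]\lesssim(1+\omega)\vartheta\ell(t).
$$
Summing over the two columns gives $\omega\le2+C\vartheta(1+\omega)$, so $\omega\lesssim1$. This proves (16) and the first bound in (17).

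*Step 4: the mean of $G^\circ(t,t)$.* Keep the same $g$. By (12) and (19), $\mathbb E\,e(t)=-\mathbb E\,(Gd_1)(t)$. Hence (20) gives
$$|\mathbb E\,e(t)|\lesssim\sqrt{\ell(t)}\sqrt{\vartheta hQ}\lesssim\vartheta\ell(t).$$
By (13), the Cauchy–Schwarz inequality and property 3 of Lemma 1,
$$\mathbb E|\hat g(t)-g^\circ(t)|\lesssim h\,\mathbb E\,|G^\circ(t,x_1)|(\gamma_1+\gamma_2)\lesssim h\ell(t).$$
These two bounds prove the second part of (17). ∎

### 3.3. Proofs of the main results

**Proof of Theorem 1.** By Lemma 1, (11) holds with $D$ a constant multiple of $\Lambda$. By (4), $W(u)$ and $W$ agree up to absolute constant factors.

Take $g=u$. Lemma 2 gives $P(f_{\mathbf z}-f_\rho)=-r+Pe_1$, where $e_1$ is the first component of $e$. By (4),
$$P\big(G(\cdot,x)u(z)\big)_1=(y-f_\rho(x))k_x+\psi_x.$$
So (12) and (16) give (6), with $\xi=-P(\Delta e)_1$.

The summands in (6) are independent and centered, with second moment $V+H$. Now (7) follows from (1) and the triangle inequality. ∎

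**Proof of Theorem 2.** Again take $g=u$, and put $U=\|u\|$. Note that $U^2\le W$ and $hW\lesssim\vartheta U^2$. Call a term *negligible* if it is $O(hU\sqrt W+h\sqrt\vartheta\,W)$. By Lemma 2,
$$
\tfrac12\mathbb E\big[\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})\big]=\mathbb E\|\hat u_1\|^2-\mathbb E\Big(\int\hat u_1d\rho\Big)^2-\frac m{m-1}\mathbb E\,\hat u_1(z_1)^2 .
$$

We have $\int u_1d\rho=0$ and $\int(\Delta u)_1d\rho=h\sum_iu_1(z_i)$. By (12) and (16), the middle term is $O(hU^2+\vartheta hW)$, which is negligible.

By (15) and (16), each of $\mathbb E\|\hat u\|^2$, $\mathbb E\|u^\circ\|^2$ and $\mathbb E|\hat u(z_1)|^2$ is $O(U^2)$, while $\mathbb E\|\hat u-u^\circ\|^2\lesssim h^2W$. At negligible cost we may thus drop the factor $m/(m-1)$ and replace $\mathbb E\|\hat u_1\|^2$ by $\mathbb E\|u_1^\circ\|^2=\mathbb E\,u_1^\circ(z_1)^2$. What remains is
$$
\mathbb E\big[u_1^\circ(z_1)^2-\hat u_1(z_1)^2\big]=\mathbb E\big[2u_1^\circ(z_1)\delta_1-\delta_1^2\big],
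$$
where, by (13),
$$
\delta=u^\circ(z_1)-\hat u(z_1)=hG^\circ(x_1,x_1)\hat u(z_1)+hG^\circ(x_1,x_2)\hat u(z_2).
$$
Here $\mathbb E|\delta|^2\lesssim\vartheta hW$ is negligible. The second summand of $\delta$ contributes at most $Ch\,\mathbb E\,\gamma_1\Gamma(\gamma_1+\gamma_2)\lesssim hU\sqrt W$.

In the contribution of the first summand, replace both $u^\circ(z_1)$ and $\hat u(z_1)$ by $u(z_1)$. By (16) and (17), the cost is at most
$$
2h\,\mathbb E\,\Gamma_1\big(\gamma_1+|u(z_1)|\big)\big(|\delta|+|e^\circ(z_1)|\big)\lesssim h\sqrt{DW}\sqrt{hW}=h\sqrt\vartheta\,W .
$$
Since $z_1$ is independent of $G^\circ$, we are left with
$$2h\int u_1\big(\mathbb E\,G^\circ(x,x)\,u\big)_1d\rho.$$
By (17) and (4), this equals $2h(\Theta+\|u_1\|^2)+O(\vartheta hW)$. The term $2h\|u_1\|^2$ is negligible, so (8) follows. ∎

**Proof of Theorem 3.** The kernels $k_t(x)$ and $p_t(x)$ are positive semi-definite, so (4) gives $\sup|G|\lesssim\Lambda$. Choose a constant multiple $D$ of $\Lambda$ with $\sup|G|\le D/4$. Then $\vartheta\log^2m\to0$. We claim that
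$$
\mathbb P(\sup|G^\circ|>D)=O(m^{-j})\quad\text{for every }j. \tag{23}
$$

Let $\nu_i=h\sum_{l\le i}\delta_{z_l}+(1-ih)\rho$ and $G_i=G_{\nu_i}$ for $0\le i\le m$. Let $\tau$ be the first $i$ with $\sup|G_i|>D/2$, and $\tau=\infty$ if there is none. For $1\le i\le\min(\tau,m)$, put
$$b_i(t)=\int|G_{i-1}(x',t)|\,d(\delta_{z_i}+\rho)(z')\le D.$$
Since $\nu_{i-1}\ge h(m-i+1)\rho$, property 2 of Lemma 1 gives
$$\mathbb E\big[b_i(t)^2\mid z_1,\dots,z_{i-1}\big]\lesssim\frac{Dm}{m-i+1}.$$

By (5),
$$
G_i(x,t)-G_{i-1}(x,t)=-h\int G_{i-1}(x,x')G_i(x',t)\,d(\delta_{z_i}-\rho)(z').
$$
This implies $\int|G_i(\cdot,t)|\,d(\delta_{z_i}+\rho)\le2b_i(t)$, so the increment has norm at most $\vartheta b_i(t)$ for all $x$. Replacing $G_i$ by $G_{i-1}$ on the right produces a conditionally centered matrix, at a cost of at most $h\vartheta b_i(x)b_i(t)$.

For fixed $(x,t)$, the process stopped at $\tau$ therefore has increments $O(\vartheta D)$, total drift $O(\vartheta D\log m)$ and total conditional variance $O(\vartheta D^2\log m)$. Freedman's inequality [17] states that a real martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $s$ with probability at most $2\exp(-s^2/(2v+2bs))$. Applied to each entry, it gives, for large $m$,
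$$
\mathbb P\big(|G_{\min(\tau,m)}(x,t)-G(x,t)|>D/8\big)\le8\exp\big(-c'/(\vartheta\log m)\big).
$$
The right side decays faster than every power of $m$.

By admissibility and properties 1 and 3 of Lemma 1, all $G_\nu$ are Hölder in both variables with a common constant polynomial in $m$. So there is a net of polynomial size in $\mathcal X\times\mathcal X$ that approximates each of them to within $D/8$. A union bound shows that $\sup|G_{\min(\tau,m)}|\le D/2$ outside an event of probability $O(m^{-j})$. In that case $\tau>m$ and $\sup|\hat G|\le D/2$. Then (5) gives $\sup|G^\circ|\le D/2+\vartheta\sup|G^\circ|$, which proves (23).

In Proposition 1 and the two preceding proofs, the bound $\sup|G^\circ|\le D$ enters only through pointwise inequalities under expectations. The independence, exchangeability and orthogonality identities do not use it. For $g=u$ and for the columns of $G(\cdot,t)$, Lemma 1 and $\lambda\ge m^{-c}$ bound all variables involved by a fixed power of $m$, uniformly in $t$. By (23), each estimate therefore remains valid with an additive $O(m^{-j})$. In Steps 3 and 4 this term is absorbed because $\ell\ge1$ and $\vartheta\ge h$. ∎

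**Proof of Corollary 1.** (i) Here $V$ is bounded away from zero and $R\le M\sqrt B$. Also $N=o(1/\lambda)$, because $T$ has finite trace. By (9),
$$
\frac{\Lambda W}{m^2}\lesssim\frac{1+N}{m^2\lambda}+\frac R{m^2\lambda^2}=o\Big(\frac1m\Big)+O\Big(\frac{\sqrt B}m\Big)=o\Big(B+\frac Vm\Big).
$$
Now apply (7).

(ii) Since $\int k_x\otimes k_x\,d\rho=T^2(T+\eta^2)^{-2}$, the decay of $s_j$ gives $V\asymp N\asymp\lambda^{-p}$.

In case (b), condition (10) forces $a>1$ and gives
$$q_t(x)=\sum_j\frac{\eta^2s_j}{s_j^2+\eta^2}\,\phi_j(x)\tilde\phi_j(t),\qquad n_1(x)=\sum_j\frac{s_j^2}{s_j^2+\eta^2}\,\phi_j(x)^2,$$
with the analogous formula for $n_2$. Hence $\Lambda=O(1/\eta)$, and Theorem 3 applies. Moreover,
$$\int\frac{q_x(x)^2}{\lambda\Lambda}\,d\rho\le\int\frac{|q_x(x)|}\eta\,d\rho\le\sum_j\frac{\eta s_j}{s_j^2+\eta^2}=O(N).$$
So (9) holds in both cases.

Under either condition on $R$, we have $h\Lambda R=o(B+hV)$. By (6) and (9), $P(f_{\mathbf z}-f_\rho)$ differs from
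$$F=-r+h\sum_i(y_i-f_\rho(x_i))k_{x_i}$$
by a term with second moment $o(B+hV)$.

We have $\mathbb E\|F\|^2=B+hV$. Each summand $(y_i-f_\rho(x_i))k_{x_i}$ has covariance operator at most $M^2I$ and squared norm $O(M^2\Lambda)$. The linear, diagonal and off-diagonal parts of $\|F\|^2$ therefore have variances $O(hB)$, $O(h^3\Lambda V)$ and $O(h^2V)$. Since $V\to\infty$, these are all $o((B+hV)^2)$. This proves convergence in $L^1$.

Finally, $\Theta=\int\sigma^2n_1d\rho+O(\Lambda R)$. If $\Lambda R=o(N)$, then $W=O(N)$ and the right side of (8) is $o(N/m)$. ∎

## 4. Examples

**Example 1 (the remainder has optimal order).** *For all $m\ge2$ and $1/m\le\lambda\le1$, there are $K$ and $\rho$ with $\kappa=M=1$ for which the left side of (7) is at least $c/(m\lambda)$, with $c>0$ absolute.* The right side of (7) is always $O(1/(m\lambda))$ in this setting. In particular, the error of the formula need not vanish when $m\lambda$ stays bounded.

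**Proof.** Let $x$ be uniform on $\{1,\dots,n\}$ and let $y$ be an independent fair bit. Then $B=H=0$. Choose the $n^2$ values of $K$ as independent random signs. Then $\mathbb E_K\operatorname{tr}T^2\le2/n$, so $\mathbb E_KV\to0$ as $n\to\infty$.

In this limit the sample points are distinct, so $K_{\mathbf x}=[K(x_i,x_j)]$ has independent sign entries. Given the sample and $K_{\mathbf x}$, the values of $f_{\mathbf z}$ outside the sample are independent and centered, with variance $|\alpha|^2$. They are bounded uniformly in $n$. Hence $\mathbb E\|Pf_{\mathbf z}\|^2-\mathbb E|\alpha|^2\to0$, where the expectation includes $K$.

Let $P_m$ be the centering matrix and $\Sigma=hK_{\mathbf x}^TP_mK_{\mathbf x}$. The normal equations are $(\Sigma+\eta^2m)\alpha=hK_{\mathbf x}^TP_m\mathbf y$, so
$$\mathbb E|\alpha|^2=\frac h4\,\mathbb E\operatorname{tr}\Sigma(\Sigma+\eta^2m)^{-2}.$$
For independent signs, $\mathbb E\operatorname{tr}\Sigma=m-1$ and $\mathbb E\operatorname{tr}\Sigma^2\le h^2\,\mathbb E\operatorname{tr}(K_{\mathbf x}^TK_{\mathbf x})^2\le2m$. The eigenvalues of $\Sigma$ that are at most $8$ therefore have expected sum at least $m-1-m/4\ge m/4$. Thus
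$$\mathbb E|\alpha|^2\ge\frac1{16(8+\eta^2m)^2}.$$
For large $n$, the triangle inequality in $L^2$ over the choice of $K$ yields a kernel with the stated property. ∎

The other two examples use noiseless outputs $y=f_\rho(x)$, uniform inputs on $[0,1]$, and the continuous symmetric kernel
$$
K(x,t)=2\sum_{j\ge1}c_j\cos2\pi j(x-t),\qquad |c_j|=j^{-a},\quad 1<a\le2,
$$
where $c_j>0$ exactly when $j$ is a power of two. We let $\lambda\to0$ with $m\lambda\to\infty$. By translation invariance $n_1=n_2=N\asymp\lambda^{-p}$, where $p=1/(2a)$. Hence $W\lesssim NR$ and $\|u\|^2=R$.

**Example 2 (sampling the centers can dominate the risk).** Let $f_\rho=1+\cos2\pi x$. Then $V=0$, $B\asymp\lambda^2$ and $R\asymp\lambda$. Moreover,
$$\int\beta(x)^2\|q_x\|^2d\rho\asymp\lambda N,\qquad \int r(x)^2\|k_x\|^2d\rho\lesssim\lambda^2N,\qquad \|\bar\psi\|=\|2T(T+\eta^2)^{-1}r\|\lesssim\lambda.$$
So $H\asymp\lambda^{1-p}$ and $W=O(H)$. Theorem 1 gives
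$$\mathbb E[\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)]\sim2(B+H/m).$$
The second term dominates when $m^{-1}\ll\lambda\ll m^{-1/(1+p)}$. It is the counterpart of the finite-feature error in random feature regression [11,18].

**Example 3 (the expected gap can be negative).** *Let $f_\rho(x)=6+\sum_{l\ge1}2^{-l/4}\cos(2\pi2^lx)$, which takes values in $[0,12]$. If $a$ is close enough to $1$, then $\mathbb E\,\mathcal E(f_{\mathbf z})<\mathbb E\,\mathcal E_{\mathbf z}(f_{\mathbf z})$ for all large $m$.*

**Proof.** Put $L=\eta^{-1/a}$. Summing over the frequencies $j=2^l$ gives, with constants uniform in $a\in(1,2]$,
$$
B\le R=\frac12\sum_{j=2^l}\frac{j^{-1/2}\eta^2}{c_j^2+\eta^2}\lesssim L^{-1/2},\qquad
\eta\langle r,\beta\rangle=\frac12\sum_{j=2^l}\frac{j^{-1/2}\eta^3c_j}{(c_j^2+\eta^2)^2}\gtrsim L^{-1/2}.
$$
For the lower bound, all terms are positive and we keep the one with $L\le j<2L$.

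The diagonal value $q_x(x)=q$ is constant. Riemann sums give
$$
N\sim2L\int_0^\infty\frac{dt}{1+t^{2a}},\qquad
\frac q\eta=2\sum_j\frac{\eta c_j}{c_j^2+\eta^2}\sim-2L\int_0^\infty\frac{t^a\,dt}{1+t^{2a}},
$$
since the powers of two contribute only $O(1)$. The first integral is at most $2$, and the second is at least $1/(2(a-1))$. For small $\lambda$ we conclude that
$$
\Theta=NB+q\langle r,\beta\rangle\le\Big(C-\frac c{a-1}\Big)NL^{-1/2}.
$$
The coefficient is negative for $a$ near $1$. The right side of (8) is $O\big(hR(\sqrt N+N\sqrt{\Lambda/m})\big)=o(hNL^{-1/2})$, so Theorem 2 gives the claim. ∎

This cannot happen when $\hat f$ minimizes $\mathcal E_{\mathbf z}+\Omega$ for a hypothesis space and penalty $\Omega$ independent of the sample. In that case
$$\mathbb E[\mathcal E_{\mathbf z}(\hat f)+\Omega(\hat f)]\le\inf_f[\mathcal E(f)+\Omega(f)]\le\mathbb E[\mathcal E(\hat f)+\Omega(\hat f)],$$
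so the expected gap is nonnegative. In particular, replacing the centers of CLSRRank by an independent sample can change the sign of the gap.

## 5. Conclusion

We have determined the expected excess risk and generalization gap of CLSRRank, up to explicit remainders, for every bounded kernel and every distribution with bounded outputs. Under standard spectral assumptions the formulas are asymptotically exact and imply the rate exponents known for coefficient-based regression. They also isolate two effects of placing the centers at the data: an additional variance, and a diagonal term that can reverse the sign of the gap. Exponential tail bounds for the remainder in (6) are left open.
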